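# Elastic-Mode Algorithms for Mathematical Programs with Equilibrium Constraints: Limits of Genericity and Size of the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elastic-mode algorithm of Anitescu, Tseng, and Wright stops finitely if it computes second-order points and these have a feasible accumulation point satisfying MPEC-LICQ. Because MPEC-LICQ is generic, one might expect that a small change of the data makes a moderate penalty parameter sufficient. We show that this is false. For each $a>0$ and all large $n$, we construct a linear problem with at most $n$ variables and a strongly monotone lower level such that *every* problem within $C^1$ distance $n^{-a}$ has a noncomplementary second-order point at a penalty parameter $n^{\Omega(\log n/\log\log n)}$. The bound is nearly optimal. Every strongly monotone problem with polynomially bounded derivatives and inverse modulus can be moved by the same distance so that all second-order points are feasible beyond $n^{O(\log n)}$. If the constraints may only be shifted by constants, the threshold can remain exponential. The upper bound rests on a quantitative transversality theorem whose margin $n^{-\Theta(\log n)}$ is optimal.

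**Key words.** Equilibrium constraints, elastic-mode formulation, exact penalty, genericity, quantitative transversality, lower bounds.

**AMS subject classifications** 49M37, 90C30, 90C31, 90C33

## 1. Introduction

Our subject is the mathematical program with equilibrium constraints (MPEC)

$$\min_x f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G^Tx\perp H^Tx\ge0. \tag{1}$$

The data $f$, $g=(g_1,\dots,g_p)$, and $h=(h_1,\dots,h_q)$ are $C^2$ functions. The matrices $G$ and $H$ select two disjoint groups of $m$ coordinates, which we denote by $y=G^Tx$ and $z=H^Tx$. For $c>0$ and a fixed $\bar\zeta\ge0$, the elastic-mode formulation is

$$\begin{aligned}\mathrm{PF}(c):\quad&\min_{x,\zeta}\ f(x)+c\zeta+c\,y^Tz\quad\text{subject to}\\ &g_i(x)\ge-\zeta,\quad -\zeta\le h_i(x)\le\zeta,\quad 0\le\zeta\le\bar\zeta,\quad y\ge0,\quad z\ge0.\end{aligned} \tag{2}$$

Penalties of this kind were analyzed in [2, 9, 12]. Algorithm Elastic-Exact of Anitescu, Tseng, and Wright [3] computes an arbitrary second-order point of $\mathrm{PF}(c_k)$ for a sequence $c_k\uparrow\infty$. It stops when $\zeta=0$ and $y^Tz=0$. They proved that it either stops at a strongly stationary point or has no feasible accumulation point satisfying MPEC-LICQ, the linear independence constraint qualification for (1). They gave no bound on the final $c_k$, which reached $10^6$ in their experiments with an inexact variant.

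The usual justification for assuming MPEC-LICQ is that it is generic. Scholtes and Stöhr [13] proved this by extending the theory for nonlinear programs [10]. Section 3.4 of [3] asks for a quantifiable statement of this type about a strengthened condition. Even for MPEC-LICQ itself, however, genericity says nothing about how close to dependent the active gradients may be.

Some quantitative results are known in other settings. Random perturbations make linear programs polynomially well conditioned with high probability [8]. For nonlinear systems, the bounds in Yomdin's quantitative Sard theorem [14] and in the count of singular perturbations by Bolte, Hochart, and Pauwels [5] are at least exponential in the dimension. This leaves the following question: if we may replace (1) by the most favorable problem near it, how large must the penalty parameter still be?

We determine the worst-case answer, $\exp((\log n)^{2+o(1)})$, for problems with a strongly monotone lower level, polynomially bounded data, and $C^1$ perturbations of inverse polynomial size. The lower bound holds for all such perturbations, including dense and nonlinear ones chosen with full knowledge of the problem. Like the termination theorem of [3], our results concern all the second-order points that the algorithm is allowed to return. We do not claim that a particular solver returns the bad ones.

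Section 2 defines the threshold and the problem class. In Subsection 3.1 we prove the lower bound. In Subsection 3.2 we prove a transversality theorem with quasipolynomial constants, and in Subsection 3.3 we deduce the upper bound. Section 4 shows that constant shifts can leave the threshold exponential and that the transversality theorem is sharp.

Several ingredients have precedents. The lower bound gains accuracy in rounds, spending most of the remaining variables in each round, as in the differencing method of Karmarkar and Karp [11]. It tolerates errors by using redundant digits, as in [6]. Donaldson [7] obtained uniform transversality by adding localized perturbations. Boissonnat, Dyer, and Ghosh [4] used the Lovász local lemma to remove geometric near-degeneracies.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B(w,\rho)$ is an open Euclidean ball. The letter $C$ and the constants in $O(\cdot)$ are absolute unless we say otherwise.

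## 2. Assumptions and Background

### 2.1. Second-Order Points and the Threshold

A *first-order point* of $\mathrm{PF}(c)$ is a Karush–Kuhn–Tucker point of (2). Denote the nonnegative multipliers of $g\ge-\zeta$, $h\ge-\zeta$, $h\le\zeta$, $\zeta\ge0$, $\zeta\le\bar\zeta$, $y\ge0$, $z\ge0$ by $\lambda,\mu^-,\mu^+,\pi^-,\pi^+,\tau,\nu$. With $\mu=\mu^--\mu^+$, $\hat\tau=\tau-cz$, and $\hat\nu=\nu-cy$, the stationarity equations are

$$\nabla f=\nabla g\,\lambda+\nabla h\,\mu+G\hat\tau+H\hat\nu,\qquad c-\|\lambda\|_1-\|\mu^-\|_1-\|\mu^+\|_1=\pi^--\pi^+. \tag{3}$$

The point is a *second-order point* [3, Definition 6] if, for some such multipliers,

$$v^T\Big(\nabla^2f-\sum_i\lambda_i\nabla^2g_i-\sum_i\mu_i\nabla^2h_i\Big)v+2c\,(G^Tv)^T(H^Tv)\ge0 \tag{4}$$

whenever $(v,v_\zeta)$ is orthogonal to the gradients of all active constraints of (2). A first-order point with $x$ feasible for (1) has $\zeta=0$ and is strongly stationary [3, Theorem 2].

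**Definition 1.** The *threshold* $c^*(\mathcal P)$ of a problem $\mathcal P$ of the form (1) is the supremum of those $c$ for which $\mathrm{PF}(c)$ has a second-order point with $x$ infeasible for (1). It is zero if there is no such $c$.

### 2.2. Perturbations and Monotone Problems

For two problems with the same $G$ and $H$, let $\operatorname{dist}_j$ be the supremum, over all points and all components of $(f,g,h)$, of the norms of the differences of their derivatives of orders $0,\dots,j$. Perturbed data are always $C^2$.

**Definition 2.** The class $\mathcal M_n$ consists of the problems (1) with at most $n$ variables, $p=0$, and $q=m$, for which the gradients and Hessians of $f$ and each $h_i$ have norm at most $n$, and

$$-\big(G^T\nabla h(x)\mu\big)^T\big(H^T\nabla h(x)\mu\big)\ge\|\mu\|^2/n\quad\text{for all }x,\mu. \tag{5}$$

When $h=z-F(u,y)$, condition (5) says that $F$ is strongly monotone in $y$. As with the P-property used in [2], this rules out large multipliers.

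**Lemma 1.** *Let $n$ be large, $\mathcal P\in\mathcal M_n$, and $\operatorname{dist}_1(\mathcal P,\tilde{\mathcal P})\le n^{-6}$. Then $\|\mu\|_1\le n^6$ at every first-order point of $\mathrm{PF}(c)$ for $\tilde{\mathcal P}$, for every $c$.*

*Proof.* The perturbed problem satisfies (5) with $2n$ in place of $n$. Complementary slackness gives $\hat\tau^T\hat\nu=\tau^T\nu+c^2y^Tz\ge0$. Substituting $\hat\tau$ and $\hat\nu$ from (3), we get
$$0\le 4n^2+8n^{5/2}\|\mu\|-\|\mu\|^2/(2n).$$
Hence $\|\mu\|_1=O(n^4)$. $\square$

### 2.3. Approximate Linear Dependence

For a matrix $M$ and $b\ge0$, let $\operatorname{null}_bM$ be the largest dimension of a subspace on which $\|\lambda^TM\|\le b\|\lambda\|$. This number is at least the number of rows minus the number of columns. It does not increase when rows are deleted, and
$$\operatorname{null}_bM\le\operatorname{null}_{b+\|E\|}(M+E).$$

Let $r_0,r_1,\dots,r_N$ be functions on $\mathbb R^n$, with $r_0$ in the role of the objective. We write
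$$J_a(x)=\{i\ge1:|r_i(x)|\le a\}$$
for the set of $a$-active constraints. We write $R_I(x)$ for the matrix with rows $\nabla r_i(x)^T$, $i\in\{0\}\cup I$. A tilde marks the same objects for perturbed functions. At a stationary point, the active rows satisfy one linear relation involving the objective. A second relation means that the constraint gradients are dependent.

## 3. Bounds on the Penalty Parameter

### 3.1. A Ball of Problems with Large Thresholds

For integers $B\ge10$ and $L\ge1$, we define a problem $\mathcal P(B,L)$ in the variables $x=(u,y,z)$:

$$\min\ \sum_j\omega_j(y_j+z_j)\quad\text{subject to}\quad h(x):=y-z-(Au+b)=0,\quad 0\le y\perp z\ge0. \tag{6}$$

There is one *root* pair, indexed by $*$, and a number of *switches*. Switch $i$ consists of a variable $u_i$ and three pairs, with the following data.

| pair $j$ | $(Au+b)_j$ | $\omega_j$ |
|---|---|---|
| $*$ | $w_*(u)$ | $-1$ |
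| $i0$ | $u_i$ | $1$ |
| $i1$ | $w_{i1}(u)-3u_i$ | $-1/3$ |
| $i2$ | $w_{i2}(u)-u_i$ | $1$ |

The pairs $*$, $i1$, and $i2$ are called *targets*. Each switch $i$ is assigned to one target $j(i)$ with a gain $a_i\le1/4$, and
$$w_j(u)=\tfrac32-\sum_{i:\,j(i)=j}a_iu_i .$$

Switches are created in layers, in the order $L,L-1,\dots,1$. For each target that exists before layer $l$ is created, and each $k=2,\dots,B$, layer $l$ contains six switches assigned to that target with gain $2^{-k}$.

Each layer multiplies the number of targets by $1+12(B-1)$. Thus $12^L\le m\le2(12B)^L$, and there are at most $4(12B)^L$ variables. The problem belongs to $\mathcal M_n$ whenever it has at most $n$ variables.

**Theorem 1.** *Let $\tilde f,\tilde h$ be $C^2$ functions that satisfy, everywhere and for all $j$,*
$$\|\nabla\tilde f-\nabla f\|\le\frac{10^{-3}}m,\qquad|\tilde h_j-h_j|\le\frac{10^{-3}}m,\qquad\|\nabla\tilde h_j-\nabla h_j\|\le\rho:=\frac{10^{-3}\,2^{-B}}{m^2},$$
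*where $f,h$ are the data of $\mathcal P(B,L)$. Then for every $c$ with*
$$3m\le c\le 2^{(B-3)L}/10,$$
*the perturbed problem $\mathrm{PF}(c)$ has a local minimizer that is a second-order point and satisfies $y_*z_*>0$.*

The proof sets the switches one layer at a time, in response to the perturbation. Each layer shrinks all the remaining targets. The next layer then moves the point only a short distance, over which the perturbation is almost constant.

*Proof. Step 1: basic solutions.* Let $S$ be a set of switches, which we call *on*. Let $E_S$ be the space of vectors $(u,t)$, $t\in\mathbb R^m$, with $t_{i2}=0$ for $i\in S$ and $t_{i0}=0$ for $i\notin S$. It has dimension $m$.

Suppose that $(u,t)\in E_S$ and $t-Au=v$. Every $u_i$ enters only one function $w_j$, so the rows in which $t$ is required to vanish give $\|u\|_1\le\|v\|_1+\|u\|_1/4$. The columns of $A$ have $\ell_1$ norm at most $21/4$. Therefore
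$$\|(u,t)\|_1\le10\,\|t-Au\|_1\quad\text{on }E_S. \tag{7}$$

For $s\ge0$, associate with $(u,t)$ the point $x$ given by
$$y_j=\max(t_j,0),\quad z_j=\max(-t_j,0)\quad(j\ne*),\qquad y_*=t_*+s,\quad z_*=s.$$
As a function of $(u,t)$, the difference $\tilde h-h$ has $\ell_1$ Lipschitz constant at most $m\rho\le1/20$. By (7) and the contraction principle, $\tilde h=0$ has exactly one solution $X(S,s)\in E_S$. Moreover,
$$\|(u,t)-X(S,s)\|_1\le20\,\|\tilde h(x)\|_1\quad\text{for all }(u,t)\in E_S. \tag{8}$$

*Step 2: setting the switches.* The range of $c$ allows us to choose scales $\eta_0=1,\eta_1,\dots,\eta_L$ with
$$2^{3-B}\le\eta_l/\eta_{l-1}\le\tfrac12,\qquad\eta_L=\frac1{10c},\qquad\eta_{L-1}\ge\frac{10}c.$$
We construct sets $S_l$ of switches from layers $1,\dots,l$ with the following property. At $X(S_l,0)$, the root and all targets belonging to layers greater than $l$ have $t_j\in[\eta_l,2\eta_l]$. For $S_0=\emptyset$, this follows from (8) applied to $(0,b)$.

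Start from $X(S_{l-1},0)$, and put $\eta=\eta_{l-1}$. To turn on a switch $i$ of layer $l$, increase $u_i$ by $t_{i2}\in[\eta,2\eta]$ and update $t$ so that $t-Au$ is unchanged. Afterwards $t_{i2}=0$, $t_{i0}\ge\eta$, and $t_{i1}\le-\eta$. The only other effect is that $t_{j(i)}$ decreases by an amount in $[a_i\eta,2a_i\eta]$.

For each target $j$ served by layer $l$, go through its switches in that layer in order of decreasing gain. Turn one on whenever this keeps the excess $t_j-\frac32\eta_l$ nonnegative. Initially the excess lies in $[0,2\eta)$. If it is below $2^{3-k}\eta$ before the six switches of gain $2^{-k}$, it is below $2^{1-k}\eta$ after them, because either all six are used or one is rejected. The final excess is thus less than $2^{1-B}\eta\le\eta_l/4$.

This defines $S_l$ and a trial point in $E_{S_l}$. The trial point is within $\ell_1$ distance $5m\eta$ of $X(S_{l-1},0)$ and has the same value of $h$. Hence $\|\tilde h\|_1\le5m^2\rho\eta$ there. By (8), it is within
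$$100m^2\rho\eta\le\eta_l/80$$
of $X(S_l,0)$. This proves the required property.

Set $S=S_L$. Later trial moves do not affect the pairs of layer $l$, and the corrections from round $l$ onward sum to at most $\eta_{l-1}/80$. Also, by (8), $X(S,s)$ is Lipschitz in $s$ with constant $40m\rho\le10^{-3}$. For $0\le s\le3/c$, we therefore have $0<t_*\le1/(4c)$ and
$$t_{i1},\,t_{i2}\ge9/c\quad(i\notin S),\qquad t_{i0},\,-t_{i1}\ge9/c\quad(i\in S). \tag{9}$$

*Step 3: a noncomplementary minimizer on a curve.* Let $x(s)$ be the point associated with $X(S,s)$. Then
$$|\tilde f(x(s))-\tilde f(x(0))+2s|\le s/100,$$
and the penalty term equals $cs(s+t_*)$. So $\Phi=\tilde f+c\,y^Tz$ is smaller at $s=1/c$ than at $s=0$, and larger at $s=3/c$ than at $s=0$. It attains its minimum along the curve at some $\bar x=x(\bar s)$ with $0<\bar s<3/c$. There $y_*,z_*>0$.

By (7) and (9), the functions $\tilde h_j$, the variables at active bounds, and $z_*$ form a $C^2$ coordinate system near $\bar x$. Thus $\bar x$ locally minimizes $\Phi$ subject to $\tilde h=0$ and to the active bounds held as equations, and these constraints have independent gradients. The standard necessary conditions give multipliers $\mu,\tau,\nu$ satisfying (4) and the first equation of (3). It remains to check their signs and sizes.

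*Step 4: the multipliers.* Let $M=\|\mu\|_\infty$ and $\epsilon=10^{-3}(1+M)$. Each of the following equations holds with error at most $\epsilon$:
$$\tau_j=\omega_j-\mu_j+cz_j,\qquad\nu_j=\omega_j+\mu_j+cy_j,\qquad\mu_{i0}-3\mu_{i1}-\mu_{i2}=a_i\mu_{j(i)}. \tag{10}$$

Since $\tau_*=\nu_*=0$, we have $|\mu_*|\le1+\epsilon$. For the pairs in (9), $\mu_j$ is within $\epsilon$ of $\omega_j\operatorname{sign}t_j$. In the last equation of (10), the contributions of these two pairs cancel to within $4\epsilon$, whether the switch is on or off. The remaining pair, which has $y_j=z_j=0$, thus satisfies $|\mu_j|\le M/4+5\epsilon$.

It follows that $M\le\max(1+\epsilon,\,M/4+5\epsilon)$, so $M\le2$. The pairs with $y_j=z_j=0$ have $\omega_j=1$, and hence $\tau_j,\nu_j\ge\frac12-6\epsilon>0$. For a pair in (9), the multiplier of the active bound is at least $9-3-\epsilon>0$. Finally, $\|\mu\|_1\le2m<c$. Split $\mu$ into its positive and negative parts, and put $\pi^-=c-\|\mu\|_1$ and $\pi^+=0$. Then $(\bar x,0)$ is a second-order point.

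In the coordinates of Step 3, the multipliers are partial derivatives of $\Phi$. A nearby feasible point of (2) with $z_*=s$ therefore satisfies
$$\Phi(x)+c\zeta\ge\Phi(x)+c\|\tilde h(x)\|_\infty\ge\Phi(x(s))\ge\Phi(\bar x).$$
So $(\bar x,0)$ is a local minimizer. $\square$

### 3.2. A Quantitative Transversality Theorem

We now show how to remove all near-dependences except the single one that stationarity requires.

**Theorem 2.** *Let $P\ge10$, $n\le P$, and $N+1\le P$. Let $r_0,\dots,r_N\in C^2(\mathbb R^n)$ have gradients and Hessians of norm at most $1$. There are $C^\infty$ functions $\psi_i$ with $|\psi_i|,\|\nabla\psi_i\|\le1/P$ such that $\tilde r=r+\psi$ satisfies*
$$\operatorname{null}_\sigma\tilde R_{\tilde J_\sigma(x)}(x)\le1\quad\text{for all }x. \tag{11}$$
*Either of the following can be arranged:*

*(a) $\sigma=P^{-C\log P}$ and $\|\nabla^2\psi_i\|\le1/\sigma$;*

*(b) $\sigma=\exp(-2^{C\sqrt{\log P}})$ and $\|\nabla^2\psi_i\|\le1/P$.*

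A direct union bound over active sets would lose an exponential factor. We instead reduce the number of near-dependences gradually, on shorter and shorter length scales. The basic step is the following lemma, proved in the appendix.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $P,n,N$ be as in Theorem 2. Let $K\ge K'\ge1$ be integers, let $0<\beta\le1$ and $\ell>0$, and put $\theta=P^{-C_1K/K'}$. Suppose that, everywhere,*
$$\|\nabla r_i\|\le2,\qquad\|\nabla^2r_i\|\le\beta/\ell,\qquad\operatorname{null}_{P^{10}\beta}R_{J_{P^3\ell}(x)}(x)\le K+1. \tag{12}$$
*Then there are $C^\infty$ functions $\psi_i$ with $\|\nabla^j\psi_i\|\le P^{-2}\beta\ell^{1-j}$, $j=0,1,2$, such that $\tilde r=r+\psi$ has the following property. If $I\subset\tilde J_{\theta\beta\ell}(x)$ and $k=\operatorname{null}_{\theta\beta}\tilde R_I(x)-1$ is positive, then*
$$k\,(n-|I|+k+1)<K'. \tag{13}$$

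We always have $k\ge|I|-n$. Thus the conclusion implies $k<K'$ and $|I|<n+K'$. For $K'=1$ it gives (11).

*Proof of Theorem 2.* (a) Let $S$ be the least power of two with $2^S\ge P$. We apply Lemma 2 in steps numbered $s=S,S-1,\dots,0$, with $K'=2^s$ and $K=2^{s+2}$. Thus $\theta=P^{-4C_1}$ at every step. Put $\omega=\theta P^{-11}$, and let $s'$ denote the least power of two greater than $s$. The parameters are
$$\beta_S=\ell_S=\omega,\qquad\beta_s=\omega\beta_{s'},\qquad\ell_s=\omega^2\beta_{s+1}\ell_{s+1}\quad(s<S).$$

The perturbations sum to less than $1/P$ in value and in gradient. After step $s+1$, the Hessians are bounded by $2\beta_{s+1}/\ell_{s+1}$. This is at most $\beta_s/\ell_s$, because $\beta_s\ge\omega\beta_{s+1}$. So the first two conditions in (12) always hold. The third is trivial for $s=S$.

Consider step $s<S$. For the current functions, let
$$I=J_{P^3\ell_s}(x),\qquad k=\operatorname{null}_{P^{10}\beta_s}R_I(x)-1.$$
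Since any earlier step $j$, function values have changed by at most $2\ell_{j-1}$. As $P^3\ell_s+2\ell_{j-1}\le\theta\beta_j\ell_j$, the conclusion of step $j$ applies to $I$. Taking $j=s+1$ gives $n-|I|>-2^{s+1}$.

Since step $s'$, the matrix $R_I(x)$ has changed by at most $\omega\beta_{s'}$, and $P^{10}\beta_s+\omega\beta_{s'}\le\theta\beta_{s'}$. The left side of (13) is increasing for $k\ge\max(1,|I|-n)$. So if $k\ge1$, the conclusion of step $s'$ gives
$$k(n-|I|+k+1)<2^{s'}\le4^{s+1}.$$
The two inequalities exclude $k\ge2^{s+2}$. This verifies (12).

After step $0$, (11) holds with $\sigma=\theta\beta_0\ell_0$, and $\|\nabla^2\psi_i\|\le1/\sigma$. For $S/2^j\le s<S/2^{j-1}$, we have $\beta_s=\omega^{j+1}$. Also $\beta_0=\omega\beta_1$. Hence
$$\log\frac1\sigma=O\Big(S+\sum_{j\ge1}\frac{(j+1)S}{2^j}\Big)\log\frac1\omega=O(\log^2P).$$

(b) Let $S=\lceil\sqrt{\log_2P}\,\rceil$. Apply the lemma for $s=S-1,\dots,0$, with $K'=2^{Ss}$ and $K=2^{S(s+1)}$, so that $\theta=P^{-C_12^S}$. Take
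$$\beta_s=2\ell_s,\qquad\ell_{S-1}=\tfrac12,\qquad\ell_{s-1}=\theta P^{-10}\ell_s^2.$$
Each perturbation has $C^2$ norm at most $2P^{-2}$, so their sum has norm at most $1/P$. The third condition in (12) is trivial at the first step. At each later step it follows from the preceding conclusion $k<K'$. Finally, $\log(1/(\theta\beta_0\ell_0))=O(4^S\log P)$. $\square$

### 3.3. A Nearby Problem with a Quasipolynomial Threshold

The next result requires no constraint qualification for the original problem.

**Theorem 3.** *Let $P\ge10$ bound the number of variables of (1), the number $p+q+2m+1$, and the norms of the gradients and Hessians of all components of the data. There is a problem within $\operatorname{dist}_1\le1/P$ for which every second-order point of $\mathrm{PF}(c)$ with*
$$\|\lambda\|_1+\|\mu\|_1\le P\quad\text{and}\quad c\ge P^{C\log P}$$
*is feasible and strongly stationary. If the Hessians of the data are also $P$-Lipschitz, the same holds with $\operatorname{dist}_2\le1/P$ and $c\ge\exp(2^{C\sqrt{\log P}})$.*

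*Proof.* Apply Theorem 2, with $P^5$ in place of $P$, to the components of $(f,g,h,G^Tx,H^Tx)/P$. Multiply the resulting functions by $P$.

The coordinate functions have now acquired perturbations $\psi_G,\psi_H$. To remove them, compose all the functions with the inverse of
$$\Theta(x)=x+G\psi_G(x)+H\psi_H(x).$$
This map is a diffeomorphism within $P^{-7/2}$ of the identity in $C^1$, and also in $C^2$ in case (b). By the chain rule, we obtain a problem of the form (1) at the stated distance. Its objective and constraints satisfy (11), and its Hessians are bounded by $\sigma^{-2}$. We drop the tildes.

Take a second-order point with $\|\lambda\|_1+\|\mu\|_1\le P$ and $c>P^3/\sigma$. If $\zeta>0$, then $\pi^-=0$ and $\mu_i^-\mu_i^+=0$ for each $i$, so (3) gives $c\le P$. Hence $\zeta=0$.

Equation (3) also gives $\|(\hat\tau,\hat\nu)\|\le P^3$. If $y_i>0$, then $\hat\tau_i=-cz_i$, so $z_i<\sigma$. The same holds with $y$ and $z$ exchanged. Let $J=J_\sigma(x)$. It follows that:

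- every pair has a member in $J$;
- a pair with $y_iz_i>0$ has both members in $J$;
- the vector $\xi=(\lambda,\mu,\hat\tau,\hat\nu)$ is supported on $J$.

Thus $(1,-\xi)^TR_J=0$ and $\|\xi\|\le2P^3$. For a unit vector $\chi\in\mathbb R^J$ and scalars $\alpha,\alpha'$, we have
$$|\alpha'|\le3P^3\,\|\alpha(1,-\xi)+\alpha'(0,\chi)\|.$$
By (11), applied to the plane formed by these combinations,
$$\Big\|\sum_{i\in J}\chi_i\nabla r_i(x)\Big\|\ge\frac{\sigma}{3P^3}. \tag{14}$$

Suppose that $y_jz_j>0$. We use the direction from the proof of [3, Theorem 4]. By (14), there is a vector $v$ with $\|v\|\le5P^3/\sigma$ along which $y_j$ has derivative $1$, $z_j$ has derivative $-1$, and every other constraint in $J$ has derivative $0$. Then (4) applies to $(v,0)$ and gives
$$2c\le(1+P)\,\sigma^{-2}\,(5P^3/\sigma)^2.$$
For larger $c$ the point is feasible, and therefore strongly stationary. $\square$

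Combining Theorems 1 and 3 gives our main result.

**Corollary 1.** *For each $a>0$ there are constants $\gamma_a,C_a>0$ such that, for all large $n$,*
$$n^{\gamma_a\log n/\log\log n}\ \le\ \sup_{\mathcal P\in\mathcal M_n}\ \ \inf_{\operatorname{dist}_1(\mathcal P,\tilde{\mathcal P})\le n^{-a}}c^*(\tilde{\mathcal P})\ \le\ n^{C_a\log n}.$$
*The lower bound holds for a problem $\mathcal P$ with linear data.*

*Proof.* For the lower bound we may assume $a\le1$, since shrinking the ball can only increase the infimum. Take
$$B=\Big\lfloor\frac a3\log_2n\Big\rfloor,\qquad L=\Big\lfloor\frac{a\log n}{4\log(12B)}\Big\rfloor.$$
Then $\mathcal P(B,L)$ has at most $4n^{a/4}$ variables, and $2^Bm^2\le4n^{5a/6}$. For large $n$, Theorem 1 applies throughout the ball and gives $c^*\ge2^{(B-3)L}/10$.

For the upper bound, apply Theorem 3 with $P=n^{\max(a,6)}$. Lemma 1 supplies the bound on the multipliers. $\square$

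## 4. Discussion and Examples

The lower bound in Corollary 1 also holds for $\operatorname{dist}_2$, because that ball is smaller. In particular, it applies to every problem in the ball that satisfies MPEC-LICQ or any stronger qualification. No property that is dense in either topology can therefore guarantee a polynomial threshold.

For sufficiently smooth data, Sard's theorem yields MPEC-LICQ after shifting the constraints by constants. Our first example shows that such shifts cannot replace the perturbations of Theorem 3.

*Example 1.* Take $L=1$ and $B=\lfloor n/42\rfloor$, with $n$ large. Then $\mathcal P(B,1)$ has $42(B-1)+2\le n$ variables. Shift each $h_j$ by any constant of size at most $10^{-3}/n$. Perturb $f$ arbitrarily by at most the same amount in $C^1$. Since $\nabla\tilde h=\nabla h$, Theorem 1 applies and gives
$$c^*\ge2^{\lfloor n/42\rfloor-3}/10.$$
In contrast, Theorem 3 and Lemma 1 give a perturbation of the same problem, of the same size in $C^2$, with $c^*\le\exp(n^{o(1)})$.

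The second example shows that the order of $\log(1/\sigma)$ in Theorem 2(a) is optimal.

*Example 2.* Let $M=2^L\ge16$. Take nodes $0,\dots,M-1$, and let the parent $p(i)$ of $i\ge1$ be obtained by deleting the leading binary digit of $i$. Each node $i\ge1$ has variables $u_{i1},\dots,u_{iM}$, so $n=M(M-1)$. The constraint functions are all the $u_{ij}$ together with
$$s_i=\frac32-\sum_ju_{ij}-\sum_{i':\,p(i')=i}\ \sum_j\frac{2j}M\,u_{i'j},\qquad0\le i<M,$$
where the first sum is absent for $i=0$. Perturb them by at most $M^{-C}$ in $C^1$, with $C$ large.

A choice of $k_i\in\{0,\dots,M\}$ for each $i\ge1$ defines a square system. Its equations are $\tilde u_{ij}=0$ for $j\ne k_i$, and $\tilde s_i=0$ if $k_i\ne0$. The unperturbed system is solved by substitution along a tree of depth $L$, and its inverse has norm $M^{O(1)}$. As in Step 1 of Theorem 1, the perturbed system has a unique solution and satisfies an error bound like (8), with constant $M^{O(1)}$.

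Suppose that the nodes $1\le i<2^l$ have $k_i=0$, and that $\tilde s_i\in[\eta,2\eta]$ at the solution for all $i<2^l$. This holds initially with $l=L$ and $\eta=1$. Put $\eta'=8\eta/M$.

For each $i$ with $2^{l-1}\le i<2^l$, we increase one variable $u_{ik}$ by $\tilde s_i$. In the linear model this makes $\tilde s_i$ zero and lowers $\tilde s_{p(i)}$ by $2k\tilde s_i/M$. As $k$ runs from $0$ to $M$, the resulting value falls from at least $\eta$ to at most $0$, in steps of at most $\eta'/2$. Some $k=k_i\ge1$ therefore puts it in $[\frac54\eta',\frac74\eta']$. The error bound shows that passing to the exact solution changes this value by at most $M^{O(1)-C}\eta\le\eta'/4$. So the hypothesis holds for $l-1$ and $\eta'$.

After $L$ rounds, $n$ constraints vanish and $|\tilde s_0|\le2(8/M)^L$. With $n+1$ constraints $\sigma$-active, (11) fails for any objective. Now normalize the gradients and take $M$ to be about a small fixed power of $P$. Then every perturbation allowed in Theorem 2 has $\sigma\le P^{-\Omega(\log P)}$.

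Two gaps remain. The exponents in Corollary 1 differ by a factor $\log\log n$, and Example 2 shows that this gap cannot be closed by improving Theorem 2. For perturbations that are small in $C^2$, our lower bound is superpolynomial, while our upper bound, for Lipschitz Hessians, is only subexponential.

## A. Proof of the Technical Lemma

We use the Lovász local lemma in the following form [1, Lemma 5.1.1]. Suppose that each event $E$ in a finite family is independent of the collection of its non-neighbors. Suppose also that there are weights $\varpi_E\in[0,1)$ with
$$\Pr E\le\varpi_E\prod_{E'\text{ neighbor of }E}(1-\varpi_{E'}).$$
Then, with positive probability, none of the events occurs.

*Proof of Lemma 2.* Replacing $r(x)$ by $r(\ell x)/\ell$, we may assume $\ell=1$.

*Step 1: the random perturbation.* Consider the $n+1$ grids of unit cubes with vertices in
$$\mathbb Z^n+\tfrac{j}{n+1}(1,\dots,1),\qquad j=0,\dots,n,$$
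and put $\delta=1/(4n+4)$. For each cube $Q$, with center $x_Q$, choose a smooth function $\phi_Q$ supported in its interior and equal to $1$ at points of $Q$ at distance at least $\delta$ from its boundary. A product of one-dimensional cutoffs has derivatives up to order two bounded by $P^{O(1)}$.

A given coordinate of a point $w$ is at distance less than $2\delta$ from the walls of at most one grid. Hence some $\phi_Q$ equals $1$ on all of $\mathbb B(w,\delta)$.

Define
$$\psi_i(x)=\epsilon_0\beta\sum_Q\phi_Q(x)\big(\alpha_{Qi}+\gamma_{Qi}^T(x-x_Q)\big).$$
The coefficient vectors $(\alpha_{Qi},\gamma_{Qi})_{i=0}^N$ of different cubes are independent. Each is standard Gaussian conditioned to have norm at most $2P$, an event of probability at least $1/2$. At most $n+1$ terms of the sum are nonzero at any point. So we can fix $\epsilon_0=P^{-O(1)}$ such that the stated bounds on $\psi$ always hold.

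*Step 2: the bad events.* For nonempty $I\subset\{1,\dots,N\}$, put
$$Z_I=\{x:|r_i(x)|\le2\beta\text{ for all }i\in I\},$$
and let $W_I$ be a maximal $\delta$-separated subset of $Z_I$. Put $d=n-|I|$ and $D=d+K+1$. By (12), $|J_{P^3}(x)|\le n+K$ for all $x$. Thus $D\ge1$ whenever $Z_I\ne\emptyset$.

Let $k$ be the least integer with $k\ge\max(1,-d)$ and $k(d+k+1)\ge K'$. Put $e=d+k$ and $\kappa=k(e+1)$. Since $\kappa\ge\max(K',e+1)$,
$$D\le2\kappa K/K',\qquad K+1\le2\kappa K/K'. \tag{15}$$

For $w\in W_I$, let $E_{I,w}$ be the event that, for some $x\in\mathbb B(w,\delta)$ and some $b<2\theta\beta$,
$$|\tilde r_i(x)|<2\theta\beta\quad(i\in I),\qquad\operatorname{null}_b\tilde R_I(x)\ge k+1.$$
Any point satisfying the first condition lies in $Z_I$. Hence the lemma follows if none of these events occurs. Each event is an open condition on finitely many coefficients.

*Step 3: a covering estimate.* Fix $I$ and $w\in W_I$. Let $R=R_I(w)$, and let $A$ be $R$ without row $0$. On $\mathbb B(w,4P)$,
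$$\|R_I(x)-R\|\le P^3\beta,\qquad\|\tilde R_I(x)-R\|\le P^3\beta. \tag{16}$$

Let $U_0$ be the span of the eigenvectors of $RR^T$ with eigenvalues at most $(P^{10}\beta)^2$. Let $U$ be its projection to $\mathbb R^I$, let $V=U^\perp\subset\mathbb R^I$, and let $\Pi_V$ be the orthogonal projection onto $V$. By (12), $\dim U\le K+1$.

The space $\{0\}\times V$ is orthogonal to $U_0$. The pseudoinverse of $R$ therefore gives a linear map $F:V\to\mathbb R^n$ with $AF\xi=\xi$ and $\|F\|\le(P^{10}\beta)^{-1}$. Thus $T=\ker(\Pi_VA)$ has dimension
$$t=d+\dim U\le D,$$
and $\pi v=v-F\Pi_VAv$ belongs to $T$.

Introduce the norm
$$|v|=\max\{\|v\|,\ \|Av\|/(P^{10}\beta)\}.$$
Then $|v-\pi v|\le\|\Pi_VAv\|/(P^{10}\beta)$. Let $\hat r$ be either $(r_i)_{i\in I}$ or $(\tilde r_i)_{i\in I}$. By (16), for $x,x'\in\mathbb B(w,4P)$,
$$|x-x'|\le2|\pi(x-x')|+\frac{2\|\Pi_V(\hat r(x)-\hat r(x'))\|}{P^{10}\beta}. \tag{17}$$
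Again by (16), every $x\in Z_I\cap\mathbb B(w,4P)$ satisfies $|x-w|\le4P$, and so $|\pi(x-w)|\le8P$.

Let $0<\epsilon\le1$. Consider a subset of $Z_I\cap\mathbb B(w,4P)$ that is $\epsilon$-separated in $|\cdot|$ and on which $\|\Pi_V\hat r\|\le P^8\beta\epsilon$. By (17), its image in $T$ is $\epsilon/4$-separated. A volume comparison in $T$ bounds its cardinality by
$$(1+64P/\epsilon)^t\le(P^3/\epsilon)^t. \tag{18}$$

*Step 4: counting neighbors.* Call two events neighbors if their centers are at distance less than $2P$. Events that are not neighbors depend on disjoint sets of cubes.

Fix a point $v$. An event centered in $\mathbb B(v,2P)$ has $I\subset J_{P^3}(v)$. For a given value of $D$, the complement of $I$ in this set has a fixed size, at most $d+K$. So there are at most $P^D$ choices of $I$. For each of them, (18) with $\hat r=(r_i)_{i\in I}$ and $\epsilon=\delta$ allows at most $P^{5D}$ centers. Thus every event has at most $P^{6D}$ neighbors with parameter $D$.

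*Step 5: the probability of an event.* Choose $Q$ with $\phi_Q=1$ on $\mathbb B(w,\delta)$, and condition on all other cubes. At the cost of a factor $2$, treat the coefficients of $Q$ as unconditioned Gaussians, and include their norm bound in the event.

Condition further on the components along $V$ of the coefficients indexed by $I$. We may assume that these are compatible with the norm bound. The components along $\mathbb R\times U$ remain independent standard Gaussians.

Write $\tilde r_I=(\tilde r_i)_{i\in I}$. The function $\Pi_V\tilde r_I$ is now determined. Choose a maximal $\theta$-separated subset, in the norm $|\cdot|$, of
$$\{x\in Z_I\cap\mathbb B(w,\delta):\ \|\Pi_V\tilde r_I(x)\|\le2P\theta\beta\}.$$
By (18), it has at most $(P^3/\theta)^t$ points. If $E_{I,w}$ occurs, then by (16) and the Hessian bounds, one of these points $x'$ satisfies
$$\|\tilde r_I(x')\|\le P^{11}\theta\beta,\qquad\operatorname{null}_{P^2\theta\beta}\tilde R_I(x')\ge k+1. \tag{19}$$

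Fix $x'$. Given all the vectors $\gamma_{Qi}$, the component of $\tilde r_I(x')$ along $U$ is Gaussian with covariance $(\epsilon_0\beta)^2$ times the identity. The first condition in (19) therefore has conditional probability at most $(P^C\theta)^{\dim U}$.

The second condition does not involve the $\alpha_{Qi}$. To bound its probability, choose a $t$-dimensional subspace $T'$ of the kernel of the derivative of $\Pi_V\tilde r_I$ at $x'$. Let $Y$ represent, in orthonormal bases, the restriction of $\tilde R_I(x')$ to $T'$, viewed as a map into $\mathbb R\times U$. It has $\dim U+1$ rows and $t$ columns. It equals a fixed matrix plus $\epsilon_0\beta$ times a standard Gaussian matrix.

Suppose that $\|\lambda^T\tilde R_I(x')\|\le P^2\theta\beta\|\lambda\|$. Then $\|\lambda^TR\|\le2P^3\beta\|\lambda\|$ by (16). So $\lambda$ is within $\|\lambda\|/2$ of $U_0\subset\mathbb R\times U$, and its projection to $\mathbb R\times U$ has norm at least $\|\lambda\|/2$. The second condition in (19) thus implies
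$$\operatorname{null}_{2P^2\theta\beta}Y\ge k+1.$$

Take a basis of a corresponding $(k+1)$-dimensional subspace, normalized so that a square submatrix of maximal volume is the identity. All its entries have modulus at most $1$. Hence there are $k+1$ rows of $Y$ that each lie within $2P^3\theta\beta$ of the span of the other $\dim U-k$ rows. That span has codimension at least $t-\dim U+k=e$. Summing over the choice of rows, we find that this has probability at most $P^{k+1}(P^C\theta)^{(k+1)e}$.

Combining these estimates gives
$$\Pr E_{I,w}\le2\,(P^3/\theta)^t\,(P^C\theta)^{\dim U}\,P^{k+1}\,(P^C\theta)^{(k+1)e}.$$
The exponent of $\theta$ is $-d+(k+1)e=\kappa$. By (15), the remaining factors are bounded by $P^{O(\kappa K/K')}$. For a sufficiently large absolute constant $C_1$, it follows that
$$\Pr E_{I,w}\le P^{-8D}.$$

*Step 6: conclusion.* Give each event the weight $P^{-7D}$. By Step 4, the weights of the neighbors of any event sum to at most $\sum_{D\ge1}P^{-D}\le1/2$. The local lemma shows that every finite family of events can be avoided. The coefficients range over a product of compact balls, and the events are open. By compactness, some choice of coefficients avoids all of them. $\square$
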